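\documentclass{article}

\usepackage{amsthm,amsmath,amssymb,bm,a4wide}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\vc}{\mathrm{vec}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\bbeta}{\bm\beta}
\newcommand{\btheta}{\bm\theta}
\newcommand{\bxi}{\bm\xi}
\newcommand{\bSigma}{\mathbf{\Sigma}}
\newcommand{\bGamma}{\mathbf{\Gamma}}
\newcommand{\bmm}{\mathbf{m}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
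\newcommand{\bC}{\mathbf{C}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Limits of the projection principle for estimators of\\ structured covariance matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A smooth S-estimator of a linearly structured covariance matrix is asymptotically equivalent to a scaled
projection of its unstructured counterpart. We determine how much smoothness this requires within the family of
loss functions $1-(1-s^2/c^2)_+^\alpha$, which joins the minimum volume ellipsoid ($\alpha=0$) to Tukey's biweight
($\alpha=3$). The observations share one design matrix and have an elliptical density with a smooth, strictly
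decreasing generator. The equivalence holds for all $\alpha\geq1/2$. For $\alpha<1/2$ it fails in every proper
submodel with at least two variance components, and imposing the true structure can be arbitrarily worse than
projecting. In dimension $k$, with $q$ regression parameters and $\ell$ variance components, the ratio of the two
limiting variances is at least a constant times $(k^2/(q+\ell))^{(1-2\alpha)/(3-2\alpha)}$, for every
nondegenerate scale invariant function of the variance components. For $q\leq\ell$ this order is exact on average
over such functions. For the minimum volume ellipsoid with known center we also construct structures, in all large
dimensions, for which the limiting variance does not have the two-scalar form found for smooth estimators. The main
tool is a matrix inequality for the covariance of the maximizer of a Gaussian field with quadratic drift.
\end{abstract}

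\section{Introduction}
\label{sec:introduction}
In repeated measures and longitudinal studies, the covariance matrix of a $k$-dimensional response is often
modeled as $\bSigma=\bV(\btheta)=\theta_1\bL_1+\cdots+\theta_\ell\bL_\ell$, with known symmetric matrices $\bL_j$
and unknown variance components $\theta_j$. Such a model can be used in two ways. One can optimize an estimation
criterion over the structured matrices only. One can also optimize it over all covariance matrices and project the
result on the model afterwards.

For smooth criteria the choice is immaterial to first order. Write $\bL$ for the matrix with columns
$\vc(\bL_j)$, and let
\begin{equation}
\label{def:Pi}
\Pi_L=\bL\Big(\bL^T(\bSigma^{-1}\otimes\bSigma^{-1})\bL\Big)^{-1}\bL^T(\bSigma^{-1}\otimes\bSigma^{-1}).
\end{equation}
Lopuha\"a~\cite{lopuhaa2024} proves that, at elliptical distributions, structured M- and S-estimators behave like
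the image under $\Pi_L$ of a random matrix of radial type in the sense of Tyler~\cite{tyler1982}. His expansion,
applied once to a structured S-estimator $\bV_n=\bV(\btheta_n)$ and once to its unstructured version $\bC_n$, shows
that $\vc(\bV_n)$ and $\Pi_L\vc(\bC_n)$ are asymptotically equivalent. We call this the \emph{projection
principle}. It implies that the limiting variance of $\btheta_n$ has the form
\begin{equation}
\label{eq:two scalars}
2\sigma_1\Big(\bL^T(\bSigma^{-1}\otimes\bSigma^{-1})\bL\Big)^{-1}+\sigma_2\btheta\btheta^T,
\end{equation}
so that $\sigma_1$ alone measures the efficiency for all scale invariant functions of $\btheta$. The same form
occurs in Lopuha\"a \emph{et al}~\cite{lgr2023} and, for MM-estimators, in Lopuha\"a~\cite{lopuhaa2025}.

The expansion in~\cite{lopuhaa2024} requires a loss function with two continuous derivatives. The definition of
structured S-estimators in~\cite{lgr2023} does not, and it includes the structured version of the minimum volume
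ellipsoid (MVE) of Rousseeuw~\cite{rousseeuw1985}. The unstructured MVE has a non-normal limit at rate $n^{1/3}$, see
Davies~\cite{davies1992}. This limit is still of radial type, and the derivation of~\eqref{eq:two scalars} from a
radial matrix uses neither normality nor a particular rate. One may therefore hope that smoothness is only a
convenience.

Our first objective is to find out how far the projection principle extends. We consider losses
$1-(1-s^2/c^2)_+^\alpha$, for observations with a common design matrix and an elliptical density whose generator is
smooth and strictly decreasing. The conditions in~\cite{lopuhaa2024} cover $\alpha>2$. We show that the principle
holds for $\alpha\geq1/2$, and that for $\alpha<1/2$ it fails in every proper submodel with $\ell\geq2$.

Our second and main objective is to measure the failure. One would expect the estimator that uses the true structure
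to be the better one, but in parsimonious models the opposite happens. With $q$ regression parameters, the ratio of its
limiting variance to that of the projected estimator is at least
\[
\kappa\left(\frac{k^2}{q+\ell}\right)^{(1-2\alpha)/(3-2\alpha)},
\]
where $\kappa>0$ depends on $\alpha<1/2$ only. This holds for every linear structure, every value of the parameter,
and every scale invariant function of $\btheta$ with nonzero gradient. For $q\leq\ell$ there is a matching upper bound
on average. For the intraclass correlation in a random intercept model, the MVE loses a factor of exact order
$k^{2/3}$. A last objective concerns~\eqref{eq:two scalars} itself. For the MVE with known center we give a structure
in which variances that should be equal according to~\eqref{eq:two scalars} differ by a factor of order at least
$\log k$. All of these statements concern limit distributions as $n\to\infty$ with $k$ fixed.

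Our limit theorem follows the approach of Kim and Pollard~\cite{kimpollard1990} and Davies~\cite{davies1992}, and the
change of regime at exponent $1/2$ is familiar from the estimation of a cusp, see Prakasa Rao~\cite{rao1968}. The
limits are multivariate and fractional versions of the distribution of Chernoff~\cite{chernoff1964}. Chaining bounds
their total squared length, as it does for the maximum score estimator in growing dimension in
Mukherjee \emph{et al}~\cite{mukherjee2021}. We need in addition a lower bound on the variance in each direction, and
obtain it from a matrix inequality that, to our knowledge, is new. Its proof combines the stationary process of
maximizers of Groeneboom~\cite{groeneboom1989}, a covariance identity of the kind studied by
Pimentel~\cite{pimentel2014}, and the variance bound by linear projection of Cacoullos~\cite{cacoullos1982}.

Section~\ref{sec:limit} introduces the estimators and gives their joint limit. Section~\ref{sec:fields} studies the
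limiting Gaussian problem. In Section~\ref{sec:comparison} we compare the structured and the projected estimator, and
in Section~\ref{sec:application} we specialize to the MVE. The proofs are collected in the appendix.

\section{S-estimators with a rough loss function}
\label{sec:limit}
Let $k\geq2$, and let $\by_1,\ldots,\by_n\in\R^k$ be independent with density
\[
|\bSigma|^{-1/2}g\left((\by-\bX\bbeta_0)^T\bSigma^{-1}(\by-\bX\bbeta_0)\right),
\]
where $\bSigma=\bV(\btheta_0)$ is positive definite. Throughout we assume the following.
\begin{itemize}
\item[(A1)] The generator $g$ is twice continuously differentiable on $[0,\infty)$, with $g'<0$.
\item[(A2)] The design $\bX$ is a fixed $k\times q$ matrix of rank $q$, where $0\leq q\leq k$. The structure $\bV$ is
linear and $\bL$ has full column rank $\ell\geq2$.
\end{itemize}
Normal and Student densities satisfy (A1). A common design matrix is the setting of Copt and
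Victoria-Feser~\cite{copt2006}, and $q=0$ means that the center is known to be zero. For $\alpha\geq0$ and $c>0$, put
\[
\rho_\alpha(s)=
\begin{cases}
1-(1-s^2/c^2)^\alpha, & |s|\leq c;\\
1, & |s|>c,
\end{cases}
\]
with $0^0=1$. Let $b_0=\E\rho_\alpha(\|\bz\|)$, where $\bz$ has density $g(\|\bz\|^2)$. The structured S-estimator
$(\bbeta_n,\btheta_n)$ is any minimizer of $|\bV(\btheta)|$, over $\bbeta$ and positive definite $\bV(\btheta)$, under
the constraint
\begin{equation}
\label{def:S}
\frac1n\sum_{i=1}^n\rho_\alpha\left(\sqrt{(\by_i-\bX\bbeta)^T\bV(\btheta)^{-1}(\by_i-\bX\bbeta)}\right)\leq b_0.
\end{equation}
Write $\bV_n=\bV(\btheta_n)$. Let $\bC_n$ be the ordinary S-estimator of scatter, which solves the same problem with the
center and the covariance matrix both unrestricted. Up to a constant factor $\rho_3$ is Tukey's biweight, whereas
$\rho_0$ yields the MVE.

To describe the limits, let $\cE$ be the space of pairs $t=(\bmm,\bA)$, with $\bmm\in\R^k$ and $\bA$ a symmetric
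$k\times k$ matrix of trace zero. With $\bu$ uniform on the unit sphere, we give $\cE$ the Euclidean norm
\begin{equation}
\label{def:norm}
\|t\|^2=\E(\bmm^T\bu+\bu^T\bA\bu)^2=\frac{\bmm^T\bmm}{k}+\frac{2\tr(\bA^2)}{k(k+2)}.
\end{equation}
Let $\cA$ consist of the matrices of trace zero in the span of the $\bSigma^{-1/2}\bL_j\bSigma^{-1/2}$. The model
corresponds to the subspace
\[
\cF=\left\{(\bSigma^{-1/2}\bX\bbeta,\bA):\bbeta\in\R^q,\ \bA\in\cA\right\},
\qquad
d=\dim\cF=q+\ell-1.
\]
We call it a \emph{proper submodel} if $d$ is smaller than $D=\dim\cE=k(k+3)/2-1$. Given $1/2\leq H<1$ and
$0<\lambda\leq1$, let $W$ be the continuous centered Gaussian field on $\cE$ with $W(0)=0$ and
\begin{equation}
\label{def:W}
\E\left(W(t)-W(t')\right)^2=\E|Y_{t-t'}|^{2H},
\qquad
Y_t=\lambda\bmm^T\bu+\bu^T\bA\bu.
\end{equation}
Finally, define
\begin{equation}
\label{def:T}
T_\cF=\argmax_{t\in\cF}\left\{W(t)-\|t\|^2\right\},
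\qquad
T_\cE=\argmax_{t\in\cE}\left\{W(t)-\|t\|^2\right\},
\end{equation}
and denote their matrix parts by $\bA_\cF$ and $\bA_\cE$.

\begin{theorem}
\label{th:limit}
Suppose that (A1)--(A2) hold. Then $\bV_n$ and $\bC_n$ exist with probability tending to one. There is a sequence
$a_n$, depending only on $(k,g,\alpha,c)$, with the following properties.
\begin{itemize}
\item[(i)]
If $\alpha>1/2$, then $a_n$ is of order $\sqrt n$, and if $\alpha=1/2$, it is of order $\sqrt{n/\log n}$. In both
cases $a_n(\bC_n-\bSigma)$ has a nonzero centered normal limit of radial type with respect to $\bSigma$, and
\[
a_n\left\{\vc(\bV_n)-\Pi_L\vc(\bC_n)\right\}\to\mathbf{0}
\quad\text{in probability.}
\]
\item[(ii)]
If $\alpha<1/2$, then $a_n$ is of order $n^{1/(3-2\alpha)}$ and
\[
a_n\left(\bV_n-\bSigma,\ \bC_n-\bSigma\right)\to
\left(\bSigma^{1/2}\bA_\cF\bSigma^{1/2},\ \bSigma^{1/2}\bA_\cE\bSigma^{1/2}\right)
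\]
in distribution. Here $H=\alpha+1/2$, and $\lambda\in(0,1]$ depends only on $(k,g,\alpha,c)$.
\end{itemize}
\end{theorem}

By part (i) and Theorem~1 in~\cite{lopuhaa2024}, the form~\eqref{eq:two scalars} remains valid for all
$\alpha\geq1/2$, although the derivative of the loss is unbounded for $\alpha<1$. In part (ii), the law of $\bA_\cE$ is
invariant under orthogonal conjugation, so the limit of $\bC_n$ is again of radial type. The question is how its
projection relates to the limit of $\bV_n$.

\section{Maximizers of Gaussian fields with quadratic drift}
\label{sec:fields}
In this section the particular form of $Y_t$ plays no role. Let $\cE$ be any finite-dimensional Euclidean space and
let $Y_t=\ip{\bxi}{t}$, for a bounded random vector $\bxi\in\cE$ such that
\begin{equation}
\label{cond:xi}
\E Y_t^2\leq\|t\|^2
\quad\text{and}\quad
\Pr(Y_t=0)=0,
\quad\text{for all }t\neq0.
\end{equation}
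The variables in~\eqref{def:W} satisfy this, since $\lambda\leq1$ and a nonzero analytic function on the sphere
vanishes only on a null set. Define $W$ by the first equation in~\eqref{def:W} and its maximizers by~\eqref{def:T}.

\begin{theorem}
\label{th:field}
Let $1/2\leq H<1$, suppose that~\eqref{cond:xi} holds, and let $\cF\subset\cE$ be a subspace of dimension $d\geq1$.
Then $T_\cF$ exists and is unique almost surely. It has mean zero and a finite covariance operator~$\bGamma$. There
are positive constants $K_H$ and $\kappa_H$, depending only on $H$, such that the following holds.
\begin{itemize}
\item[(i)]
$\tr(\bGamma)\leq K_H\,d^{1/(2-H)}$.
\item[(ii)]
For every nonzero $e\in\cF$,
\begin{equation}
\label{eq:matrix inequality}
\ip{e}{\bGamma e}\geq\kappa_H\,\E\left[\frac{\ip{\bxi}{e}^2}{\ip{\bxi}{\bGamma\bxi}^{1-H}}\right]>0.
\end{equation}
One can take $\kappa_{1/2}=1/(6\pi)$.
\item[(iii)]
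If $\cF\neq\cE$, then $\Pr(\ip{T_\cF}{e}\neq\ip{T_\cE}{e})>0$ for every nonzero $e\in\cF$.
\end{itemize}
\end{theorem}

The right hand side of~\eqref{eq:matrix inequality} decreases with $\bGamma$. It therefore turns the upper bound on the
trace into a lower bound in each direction. For $H=1$ the field would be linear and $T_\cF$ would be the orthogonal
projection of $T_\cE$, which is the mechanism behind Theorem~\ref{th:limit}(i).

\section{Comparison with the projected estimator}
\label{sec:comparison}
Define the projected estimator $\widetilde\btheta_n$ by $\bL\widetilde\btheta_n=\Pi_L\vc(\bC_n)$. The unknown $\bSigma$
in~\eqref{def:Pi} may be replaced by $\bC_n$ without changing the limit distribution, because the resulting matrix
converges to $\Pi_L$ and still leaves $\vc(\bSigma)$ fixed.

Let $\psi$ be a real function of $\btheta$ that is homogeneous of order zero and continuously differentiable near
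$\btheta_0$, with $\psi'(\btheta_0)\neq\mathbf{0}$. We call such a function a \emph{nondegenerate scale invariant
mapping}. Correlations and ratios of variance components are typical examples. For $\alpha<1/2$,
Theorem~\ref{th:limit} and the delta method give
\[
a_n\left(\psi(\btheta_n)-\psi(\btheta_0),\ \psi(\widetilde\btheta_n)-\psi(\btheta_0)\right)
\to(U_\psi,\widetilde U_\psi)
\]
in distribution. We compare the two estimators through $R(\psi)=\var(U_\psi)/\var(\widetilde U_\psi)$. Under the
projection principle this ratio would be one.

\begin{theorem}
\label{th:comparison}
Suppose that (A1)--(A2) hold. Let $0\leq\alpha<1/2$, $\gamma=(1-2\alpha)/(3-2\alpha)$, and $d=q+\ell-1$. There are
positive constants $\underline\kappa$ and $\overline\kappa$, depending only on $\alpha$, such that the following holds
for all nondegenerate scale invariant mappings.
\begin{itemize}
\item[(i)]
The limits $U_\psi$ and $\widetilde U_\psi$ have mean zero and finite positive variance. In every proper submodel,
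$\Pr(U_\psi\neq\widetilde U_\psi)>0$.
\item[(ii)]
$R(\psi)\geq\underline\kappa\,(k^2/d)^\gamma$.
\item[(iii)]
There exist mappings $\psi_1,\ldots,\psi_{\ell-1}$ for which the $\widetilde U_{\psi_j}$ are uncorrelated, and any
such mappings satisfy
\[
\frac1{\ell-1}\sum_{j=1}^{\ell-1}R(\psi_j)\leq\overline\kappa\,\frac{d}{\ell-1}\left(\frac{k^2}{d}\right)^\gamma.
\]
\end{itemize}
\end{theorem}

Theorems~\ref{th:limit}(i) and~\ref{th:comparison}(i) together show that, in a proper submodel, the projection
principle holds if and only if $\alpha\geq1/2$. When $q\leq\ell$ we have $d/(\ell-1)\leq3$, so that the bounds in (ii)
and (iii) are of the same order.

The reason for the loss can be read from Theorem~\ref{th:field}(i). For a smooth loss function, the total squared error
grows linearly with the number of fitted parameters. For a rough one it grows at most like $d^{1-\gamma}$. The
unstructured estimator spreads its shape error evenly over about $k^2/2$ directions, so each direction receives a
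variance of order $k^{-2\gamma}$, and the projection discards all but $\ell-1$ of them.
By~\eqref{eq:matrix inequality}, the structured estimator has a variance of order at least $d^{-\gamma}$ in each of its
shape directions.

\begin{remark}
We have not optimized the constants. Part (ii) shows that projecting is better once $k^2/d$ exceeds a threshold
depending on $\alpha$, but it does not decide which estimator is better in low dimensions. It is also a statement about
variances only. The projected estimator need not be positive definite in finite samples, and we make no claim about
its breakdown point.
\end{remark}

\section{Application to the minimum volume ellipsoid}
\label{sec:application}
For the MVE we have $\alpha=0$ and $\gamma=1/3$, and the constants in Theorem~\ref{th:comparison} are universal. In
particular, they do not depend on $\btheta_0$, on $g$, or on the fraction of observations that the ellipsoid must
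cover.

\begin{example}[Random intercept]
Let $\bX=\mathbf{1}_k$ and $\bV(\btheta)=\theta_1\bI_k+\theta_2\mathbf{1}_k\mathbf{1}_k^T$, so that $\ell=d=2$. For the
intraclass correlation $\psi(\btheta)=\theta_2/(\theta_1+\theta_2)$ we obtain
\[
\underline\kappa\,(k^2/2)^{1/3}\leq R(\psi)\leq2\overline\kappa\,(k^2/2)^{1/3}.
\]
Both estimators have an asymptotic variance proportional to $n^{-2/3}$, so a variance ratio of order $k^{2/3}$
corresponds to a ratio of sample sizes of order $k$.
\end{example}

\begin{example}[Stationary errors]
Let $\bV(\btheta)$ be a general symmetric Toeplitz matrix, so that $\ell=k$ and $d<2k$ for any design. Then
$R(\psi)\geq\underline\kappa\,(k/2)^{1/3}$ for each autocorrelation, and the average in
Theorem~\ref{th:comparison}(iii) is of exact order $k^{1/3}$.
\end{example}

These results leave open the possibility that the structured MVE satisfies~\eqref{eq:two scalars}, with scalars that
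depend on the structure. This is false as well. Consider $k\geq3$ responses with a common variance. The first may be
correlated with all others, the second may be correlated with the third, and the remaining pairs are uncorrelated.
This is a linear structure with $\ell=k+1$, whose free covariances are $\theta_{12},\ldots,\theta_{1k}$ and
$\theta_{23}$. At $\bSigma=\bI_k$, formula~\eqref{eq:two scalars} assigns the same limiting variance $\sigma_1$ to all
$k$ of them.

\begin{theorem}
\label{th:anisotropy}
Suppose that (A1) holds, and consider this structure with $q=0$, $\bSigma=\bI_k$, and $\alpha=0$. The limiting variance
of the structured estimator of $\theta_{23}$ is at least $\kappa\log k$ times the average of the limiting variances of
the $k$ estimated covariances, where $\kappa>0$ is a universal constant. Consequently, for all sufficiently large $k$,
the limiting variance of $\btheta_n$ is not of the form~\eqref{eq:two scalars} for any $\sigma_1$ and $\sigma_2$.
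\end{theorem}

The projected estimator does satisfy~\eqref{eq:two scalars}. Hence, for large $k$, the ratio $R(\psi)$ in this example
depends on $\psi$, and no single scalar describes the relative efficiency of the two estimators of shape.

\appendix

\section{Proofs}
We write $K$ for a finite constant whose value may change from line to line, and use outer probability where needed.
Besides standard facts on VC classes and Gaussian processes, we use four published results. Here $\Pn$ is the empirical
measure and $N_{[\,]}$ is the $L^2(P)$ bracketing number.
\begin{itemize}
\item[(F1)]
For a class with envelope $F$, the expectation of $\sup_f\sqrt n|(\Pn-P)f|$ is at most
$K\int_0^{\|F\|_2}\sqrt{1+\log N_{[\,]}(\epsilon)}\,\dd\epsilon$, see~\cite[Corollary~19.35]{vdv1998}.
\item[(F2)]
Let $f_{n,\eta}$ be indexed by a compact set and asymptotically equicontinuous in $L^2(P)$. Suppose that the envelopes
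satisfy the Lindeberg condition, that the bracketing integrals over $(0,\epsilon_n)$ tend to zero whenever
$\epsilon_n\downarrow0$, and that the covariances converge. Then $\sqrt n(\Pn-P)f_{n,\eta}$ converges weakly, in the
supremum norm, to a continuous Gaussian process, see~\cite[Theorem~19.28]{vdv1998}.
\item[(F3)]
Suppose that processes converge weakly, uniformly on compacta, to a continuous process with a unique maximizer. Then
any tight sequence that maximizes them up to $o_P(1)$ converges in distribution to that maximizer,
see~\cite[Theorem~3.2.2]{vdvw1996}.
\item[(F4)]
A continuous Gaussian process on a Euclidean space, all of whose increments have positive variance, almost surely
attains its supremum in at most one point, see~\cite[Lemma~2.6]{kimpollard1990}.
\end{itemize}

\paragraph{Proof of Theorem~\ref{th:limit}.}
\begin{proof}
After replacing $\by_i$ by $\bz_i=\bSigma^{-1/2}(\by_i-\bX\bbeta_0)$ and transforming $\bX$ and the $\bL_j$ accordingly,
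we may assume that $\bbeta_0=\mathbf{0}$ and $\bSigma=\bI_k$. Then $\Pi_L$ is an orthogonal projection. Let $P$ be the law
of $\bz_i$. The variable $\|\bz_i\|^2$ has density $p(v)=s_kv^{k/2-1}g(v)$, for a constant $s_k>0$, and $p$ is locally
bounded because $k\geq2$.

Put $r(v)=\rho_\alpha(\sqrt v)$ for $v\geq0$, and $r(v)=0$ for $v<0$. There is a probability measure $\nu$ on $(0,c^2]$
such that $1-r(v)=\int1\{v\leq s\}\,\nu(\dd s)$. Define
\[
J_j=\frac{s_k}2\int|g'(s)|s^{k/2-1+j}\,\nu(\dd s),\quad j=1,2,
\qquad
\lambda^2=\frac{J_2}{c^2J_1}\in(0,1],
\qquad
\zeta=\frac{c\lambda}2.
\]
We parametrize the center by $\zeta\bmm$ and the covariance matrix by
$\bV=e^\tau(\bI_k+\bA)/|\bI_k+\bA|^{1/k}$, where $t=(\bmm,\bA)\in\cE$ and $\bI_k+\bA$ is positive definite. This
parametrization is one-to-one, and the structured model is obtained by taking $t\in\cF$. For $\eta=(t,\tau)$, let
\[
v_\eta(\bz)=(\bz-\zeta\bmm)^T\bV^{-1}(\bz-\zeta\bmm),
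\qquad f_\eta=r(v_\eta),
\qquad M(\eta)=Pf_\eta.
\]
The estimator $(t_n,\tau_n)$ minimizes $\tau$ subject to $t\in\cF$ and $\Pn f_{t,\tau}\leq b_0=M(0,0)$. Everything below
applies to $\bC_n$ as well, with $\cF=\cE$.

\emph{Step 1: the population criterion.}
The function $1-f_\eta$ is a mixture of indicators of the ellipsoids $\{v_\eta\leq s\}$, whose volumes do not depend
on $t$. Since $g$ is strictly decreasing, the centered ball has strictly the largest probability among ellipsoids of a
given volume. Hence $M(t,\tau)>M(0,\tau)$ for $t\neq0$. If $\tau$ stays bounded and $t$ leaves every compact subset of its
domain, then the ellipsoids become thin or move to infinity, so that $M(t,\tau)\to1$. Moreover, $M(0,\tau)$ is strictly
decreasing, with derivative $M_\tau=-\int sp(s)\,\nu(\dd s)<0$ at zero. Finally,
\[
1-M(\eta)=|\bV|^{1/2}\int\left(1-r(\|\bx\|^2)\right)g\left(\|\bV^{1/2}\bx+\zeta\bmm\|^2\right)\dd\bx
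\]
is twice continuously differentiable.

For $\tau=0$ we have $\bV=\bI_k+\bA+\tr(\bA^2)\bI_k/(2k)+O(\|t\|^3)$. The average of
$g(\|\bV^{1/2}\bx+\zeta\bmm\|^2)$ over the sphere $\|\bx\|^2=v$ is therefore
\[
g(v)+\zeta^2\bmm^T\bmm\left\{g'(v)+\frac2kvg''(v)\right\}
+\frac{\tr(\bA^2)}{k(k+2)}\left\{\frac{k+2}2vg'(v)+v^2g''(v)\right\}+o(\|t\|^2).
\]
After multiplication by $v^{k/2-1}$, the expressions in braces are the derivatives of $(2/k)v^{k/2}g'(v)$ and
$v^{k/2+1}g'(v)$. Integrating over $v\leq s$ and then with respect to $\nu$, we find that the quadratic term of $M(t,0)$
is
\[
4\zeta^2J_1\frac{\bmm^T\bmm}k+J_2\frac{2\tr(\bA^2)}{k(k+2)}=J_2\|t\|^2.
\]
The gradient in $t$ vanishes at every $(0,\tau)$. It follows that
\begin{equation}
\label{eq:drift}
M(t,\tau)-M(0,\tau)=J_2\|t\|^2(1+o(1)),\quad\text{as }(t,\tau)\to0.
\end{equation}

\emph{Step 2: the local empirical process.}
Let $H=\min(\alpha+1/2,1)$ and $\omega(h)=\int(r(v+h)-r(v))^2\,\dd v$. Outside any neighborhood of $c^2$ the function
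$r$ is Lipschitz. The substitution $v=c^2-hx$ shows that, as $h\downarrow0$, $\omega(h)$ is asymptotic to a positive
multiple of $h^{1+2\alpha}$ if $\alpha<1/2$, and of $h^2\log(1/h)$ if $\alpha=1/2$. If $\alpha>1/2$, then
$r'\in L^2(\R)$, the difference quotients of $r$ converge in $L^2(\R)$, and $\omega(h)\sim h^2\int(r')^2$. In all cases,
\begin{equation}
\label{eq:omega}
\lim_{\delta\downarrow0}\frac{\omega(x\delta)}{\omega(\delta)}=x^{2H},
\qquad
\frac{\omega(x\delta)}{\omega(\delta)}\leq K\max(x,x^2)\quad\text{for small $\delta$ and $x\delta$.}
\end{equation}
Choose $\delta_n\downarrow0$ such that $nJ_2^2\delta_n^4\sim p(c^2)c^{4H}\omega(\delta_n)$, and put $a_n=1/\delta_n$. This
sequence has the stated order.

For $\eta$ near zero, $v_\eta\geq2c^2$ outside a fixed ball. On that ball $v_\eta$ is uniformly Lipschitz in $\eta$.
Since $r$ is monotone, for small $h$,
\[
r(v_\eta-Kh)\leq f_{\eta'}\leq r(v_\eta+Kh),\quad\text{whenever }\|\eta'-\eta\|\leq h.
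\]
The densities of the $v_\eta$ are uniformly bounded on bounded sets, so this bracket has squared size at most
$K\omega(h)$. By~\eqref{eq:omega}, the class $\{(f_\eta-f_0)/\sqrt{\omega(\delta)}:\|\eta\|\leq\delta\}$ has
$N_{[\,]}(\epsilon)\leq K\epsilon^{-2(D+1)}$ for $\epsilon\leq1$, uniformly in small $\delta$. Its envelope
$F_\delta=\{r(v_0+K\delta)-r(v_0-K\delta)\}/\sqrt{\omega(\delta)}$ is bounded in $L^2(P)$. Thus (F1) gives
\begin{equation}
\label{eq:maximal}
\E\sup_{\|\eta\|\leq\delta}|(\Pn-P)(f_\eta-f_0)|\leq K\sqrt{\omega(\delta)/n}.
\end{equation}

We now apply (F2), on compact sets, to
\[
Z_n(\eta)=\frac{(\Pn-P)(f_{\delta_n\eta}-f_0)}{J_2\delta_n^2}.
\]
The brackets above give the equicontinuity and entropy conditions. For $\alpha\leq1/2$ the Lindeberg condition holds
because $F_\delta\leq\omega(\delta)^{-1/2}$ and $n\omega(\delta_n)\to\infty$. For $\alpha>1/2$ it holds because $F_\delta$
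converges in $L^2(P)$. It remains to find the limiting covariances. Write $\bz=\sqrt v\bu$. Uniformly for bounded $v$,
\[
v_{\delta\eta}=v-\delta\dot v_\eta+O(\delta^2),
\qquad
\dot v_\eta=2\zeta\sqrt v\,\bmm^T\bu+v\,\bu^T\bA\bu+v\tau.
\]
If $\alpha>1/2$, then $(f_{\delta\eta}-f_0)/\delta\to-r'(v)\dot v_\eta$ almost everywhere. The convergence also holds in
$L^2(P)$, since the squared envelopes are uniformly integrable. The limit is linear in $\eta$.

If $\alpha\leq1/2$, we claim that
\begin{equation}
\label{eq:variogram}
\frac{P(f_{\delta\eta}-f_{\delta\eta'})^2}{\omega(\delta)}\to p(c^2)c^{4H}\,\E|Y_{t-t'}+\tau-\tau'|^{2H}.
\end{equation}
Fix a small $\epsilon>0$. The region $|v-c^2|>\epsilon$ contributes $O(\delta^2)=o(\omega(\delta))$ to the numerator. On
its complement, $\dot v_\eta=c^2(Y_t+\tau)+O(\epsilon)$. Fix $\bu$ and put $y=c^2|Y_{t-t'}+\tau-\tau'|$. For small
$\delta$, the interval between $v_{\delta\eta}$ and $v_{\delta\eta'}$ is contained in an interval of length
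$\delta(y+K\epsilon)$. If $y>K\epsilon$, it also contains one of length $\delta(y-K\epsilon)$. The endpoints of these two
intervals differ from $v$ by amounts of order $\delta$ that do not depend on $v$. By monotonicity of $r$,
\[
\omega\left(\delta(y-K\epsilon)_+\right)-O(\delta^2)
\leq\int_{|v-c^2|\leq\epsilon}(f_{\delta\eta}-f_{\delta\eta'})^2\,\dd v
\leq\omega\left(\delta(y+K\epsilon)\right).
\]
Now integrate over $\bu$, use~\eqref{eq:omega} and the continuity of $p$ at $c^2$, and let $\epsilon\downarrow0$. This
proves~\eqref{eq:variogram}. The squared means are $O(\delta^2)$ and therefore negligible.

We conclude that $Z_n$ converges weakly on compacta to a continuous centered Gaussian process~$Z$. For $\alpha<1/2$ the
field $-Z(\cdot,0)$ has the law of $W$. For $\alpha\geq1/2$ the process $Z$ is linear. At $\alpha=1/2$ this is because
the limit in~\eqref{eq:variogram} is a quadratic form.

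\emph{Step 3: existence and rate.}
Ellipsoids form a VC class, so that $\sup_\eta|\Pn f_\eta-M(\eta)|=O_P(n^{-1/2})$. For large $B$ the point
$(0,Bn^{-1/2})$ therefore satisfies~\eqref{def:S} with high probability. Every point with $\tau\leq Bn^{-1/2}$ that
satisfies~\eqref{def:S} has
\[
M(0,\tau)\leq M(t,\tau)\leq b_0+O_P(n^{-1/2}).
\]
By Step~1, this forces $\tau=O_P(n^{-1/2})$ and $t=o_P(1)$, uniformly over such points. Since $f_\eta$ is lower
semicontinuous in $\eta$, a minimizer exists with probability tending to one. It satisfies $\tau_n=O_P(n^{-1/2})$ and
$t_n=o_P(1)$. With $\tau_n'=\tau_n-n^{-2}$, minimality of $\tau_n$ gives
\begin{equation}
\label{eq:basic}
\Pn f_{t_n,\tau_n}\leq b_0<\Pn f_{t,\tau_n'},\quad\text{for all }t\in\cF\text{ in the parameter domain.}
\end{equation}
Take $t=0$ and use~\eqref{eq:drift}. Suppose that $2^j\delta_n<\|t_n\|\leq2^{j+1}\delta_n$ and
$|\tau_n|+n^{-2}\leq2^j\delta_n$, where $j\geq0$ and $2^j\delta_n$ is small. Then, for large $n$,
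\[
\frac{J_2}4\,4^j\delta_n^2\leq2\sup_{\|\eta\|\leq2^{j+2}\delta_n}|(\Pn-P)(f_\eta-f_0)|.
\]
By~\eqref{eq:omega}, \eqref{eq:maximal}, and Markov's inequality, this has probability at most $K2^{-j}$. Since
$\tau_n=O_P(\delta_n)$, summing over large $j$ yields $t_n=O_P(\delta_n)$.

\emph{Step 4: the limit.}
Smoothness of $M$ and asymptotic equicontinuity of $Z_n$ imply
\begin{equation}
\label{eq:shift}
\Pn f_{t_n,\tau_n'}-\Pn f_{t_n,\tau_n}=o_P(\delta_n^2).
\end{equation}
By~\eqref{eq:basic}, the tight sequence $t_n/\delta_n$ therefore maximizes
$(\Pn f_{0,\tau_n'}-\Pn f_{\delta_nt,\tau_n'})/(J_2\delta_n^2)$ over $\cF$, up to $o_P(1)$. Uniformly on compacta, this
process equals
\[
Z_n(0,\tau_n'/\delta_n)-Z_n(t,\tau_n'/\delta_n)-\|t\|^2+o_P(1)=-Z_n(t,0)-\|t\|^2+o_P(1).
\]
For $\alpha<1/2$ the last equality holds because $\tau_n'/\delta_n=o_P(1)$. For $\alpha\geq1/2$ it holds because $Z$ is
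linear. The process $Z_n$ is the same for both estimators. Furthermore, if $\bA_n$ is the matrix part of $t_n$, then
\begin{equation}
\label{eq:Vn}
\bV_n=\bI_k+\tau_n\bI_k+\bA_n+O_P(\delta_n^2).
\end{equation}
For $\alpha<1/2$, apply (F3) to the sum of the two criteria on $\cF\times\cE$. The limit has a unique maximizer by
Theorem~\ref{th:field}, whose proof does not use the present theorem. Together with~\eqref{eq:Vn} this proves part (ii).

For $\alpha\geq1/2$, let $N_n\in\cE$ have as its coordinates the values of $-Z_n(\cdot,0)$ at an orthonormal basis. Then
$-Z_n(t,0)=\ip{N_n}{t}+o_P(1)$ uniformly on compacta. Hence $t_n/\delta_n$ equals the orthogonal projection of $N_n/2$ on
$\cF$, up to $o_P(1)$. By~\eqref{eq:basic} and~\eqref{eq:shift}, $\Pn f_{t_n,\tau_n}=b_0+o_P(\delta_n^2)$. Expanding the
left hand side gives
\[
\tau_n=-(\Pn-P)f_0/M_\tau+O_P(\delta_n^2),
\]
whose leading term does not depend on $\cF$. The map $\Pi_L$ fixes $\bI_k$, and on matrices of trace zero it acts as the
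orthogonal projection on $\cA$. Hence~\eqref{eq:Vn} gives the asserted equivalence. By the Lindeberg central limit
theorem, $(N_n,\sqrt n(\Pn-P)f_0)$ has a centered normal limit. Its law is invariant under the action of the orthogonal
group, and by Step~2 its matrix part is nonzero. This proves part (i).
\end{proof}

\paragraph{Proof of Theorem~\ref{th:field}.}
\begin{proof}
Let $S(x)=\sup\{W(t):t\in\cF,\|t\|\leq x\}$. By~\eqref{cond:xi} and Jensen's inequality,
$\E(W(t)-W(t'))^2\leq\|t-t'\|^{2H}$. The unit ball of $\cF$ can be covered by $(3/\epsilon)^d$ balls of radius
$\epsilon\leq1$. Dudley's entropy bound and $\var S(1)\leq1$ then give $\E S(1)^2\leq Kd$. By self-similarity, $S(x)$ has
the law of $x^HS(1)$. With $x_j=2^jd^{1/(4-2H)}$, we have
\[
\sup_{t\in\cF}\{W(t)-\|t\|^2\}\leq S(x_0)+\sum_{j\geq0}\left(S(x_{j+1})-x_j^2\right)_+
\leq S(x_0)+\sum_{j\geq0}\frac{S(x_{j+1})^2}{x_j^2}.
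\]
Since $H<1$, the right hand side has expectation at most a constant, depending on $H$, times $x_0^2=d^{1/(2-H)}$. Again
by self-similarity,
\[
\Phi(\mu)=\E\sup_{t\in\cF}\{W(t)-\mu\|t\|^2\}=\mu^{-H/(2-H)}\Phi(1)<\infty,\quad\text{for all }\mu>0.
\]
The same holds for $-W$, so that $W(t)=o(\|t\|^2)$ at infinity, almost surely. The maximum is therefore attained, and the
maximizer $T=T_\cF$ is unique by (F4). Evaluation at $T$ gives $\Phi(\mu)\geq\Phi(1)+(1-\mu)\E\|T\|^2$. Taking $\mu<1$
shows that $\E\|T\|^2<\infty$, and letting $\mu\to1$ from both sides yields
\[
\E\|T\|^2=-\Phi'(1)=\frac H{2-H}\Phi(1).
\]
For Brownian motion this identity is known, see Janson~\cite{janson2013}. Since $W(-\,\cdot)$ has the law of $W$, we have
$\E T=0$. This proves part (i).

For part (ii), fix $e\in\cF$. For $s\in\R$, the field $W^s(t)=W(t+se)-W(se)$ has the law of $W$. Let $T_\cF^s$ be the
maximizer in~\eqref{def:T} for $W^s$, and put
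\[
\Lambda_\cF(s)=\max_{t\in\cF}\left\{W(t)-\|t-se\|^2\right\}.
\]
This maximum is attained at $se+T_\cF^s$. The function $\Lambda_\cF(s)+s^2\|e\|^2$ is convex, and wherever the maximizer is
unique, $\Lambda_\cF$ has derivative $2\ip{T_\cF^s}{e}$. By Fubini's theorem, almost surely,
\begin{equation}
\label{eq:increment}
\Delta=\Lambda_\cF(h)-\Lambda_\cF(0)=2\int_0^h\ip{T_\cF^s}{e}\,\dd s.
\end{equation}
Each $T_\cF^s$ has the law of $T$, so that
\begin{equation}
\label{eq:upper}
\E\Delta^2\leq4h^2\ip{e}{\bGamma e}.
\end{equation}

We bound $\E\Delta^2$ from below by projecting $\Delta$ on the closed linear span of $W$. Let $C$ be the covariance
function of $W$ and fix $t_0\neq0$. Write $W=W'+GC(\cdot,t_0)/\sigma$, where $\sigma^2=C(t_0,t_0)$ and $G=W(t_0)/\sigma$ is
standard normal and independent of $W'$. Given $W'$, the variable $\Lambda_\cF(s)$ is a convex function of $G$, with
derivative $C(se+T_\cF^s,t_0)/\sigma$ almost everywhere. This derivative is integrable, because
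$|C(t,t_0)|\leq\sigma\|t\|^H$. Gaussian integration by parts gives
\[
\E[\Delta W(t_0)]=\E\left[C(he+T,t_0)-C(T,t_0)\right]=\E[\Delta_1W(t_0)],
\]
where
\[
\Delta_1=\int\left\{W(t+he)-W(t)\right\}Q(\dd t)
\]
and $Q$ is the law of $T$. The variable $\Delta_1$ lies in the closed linear span of $W$. It is thus the orthogonal
projection of $\Delta$ on this span, and $\E\Delta^2\geq\E\Delta_1^2$.

There is a $c_H>0$, with $c_{1/2}=1/\pi$, such that $|y|^{2H}=c_H\int_\R(1-\cos wy)|w|^{-1-2H}\,\dd w$. The covariance of
$W(t+he)-W(t)$ and $W(t'+he)-W(t')$ therefore equals
\[
c_H\,\E\int_\R\left(1-\cos(whY_e)\right)\cos(wY_{t-t'})|w|^{-1-2H}\,\dd w.
\]
Integrate over $t$ and $t'$ with respect to $Q$. With $\chi$ the characteristic function of $Q$, we find
\[
\E\Delta_1^2=c_H\,\E\int_\R\left(1-\cos(whY_e)\right)|\chi(w\bxi)|^2|w|^{-1-2H}\,\dd w.
\]
The inequality $\cos y\geq1-y^2/2$, applied to the difference of two independent copies of $T$, gives
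$|\chi(w\bxi)|^2\geq(1-w^2\ip{\bxi}{\bGamma\bxi})_+$. Divide by $h^2$ and let $h\downarrow0$. From~\eqref{eq:upper} and
Fatou's lemma,
\[
4\ip{e}{\bGamma e}
\geq\frac{c_H}2\,\E\left[Y_e^2\int_\R\left(1-w^2\ip{\bxi}{\bGamma\bxi}\right)_+|w|^{1-2H}\,\dd w\right]
=\frac{c_H\,\E\left[Y_e^2\ip{\bxi}{\bGamma\bxi}^{H-1}\right]}{2(1-H)(2-H)}.
\]
This proves part (ii), with $\kappa_H=c_H/(8(1-H)(2-H))$.

For part (iii), suppose that $\ip{T_\cF}{e}=\ip{T_\cE}{e}$ almost surely, for some nonzero $e\in\cF$. The same then holds
for each $W^s$. Consider the gap
\[
\Xi(W)=\max_{t\in\cE}\{W(t)-\|t\|^2\}-\max_{t\in\cF}\{W(t)-\|t\|^2\}\geq0.
\]
We have $\Xi(W^h)=\Lambda_\cE(h)-\Lambda_\cF(h)$. Applying~\eqref{eq:increment} to both $\cF$ and $\cE$, we see that
$\Xi(W^h)=\Xi(W)$ almost surely, for every $h$. On the other hand,
\[
2\E[W^h(t)W(t')]=\E\left[|hY_e+Y_t|^{2H}-|hY_e|^{2H}-|hY_e+Y_t-Y_{t'}|^{2H}+|hY_e-Y_{t'}|^{2H}\right].
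\]
The integrand is twice a covariance of increments of fractional Brownian motion, so it is bounded by
$2|Y_tY_{t'}|^H$. It tends to zero as $h\to\infty$, because $Y_e\neq0$ almost surely and $H<1$. Hence the
finite-dimensional distributions of $(W,W^h)$ converge to those of an independent pair. Approximating a bounded function
of $\Xi(W)$ in $L^2$ by bounded continuous functions of finitely many coordinates, we conclude that $\Xi(W)$ is
independent of itself. It is thus almost surely constant.

The field $W$ is a centered Gaussian element of the separable Banach space of continuous functions that are
$o(\|t\|^2)$ at infinity, with norm $\sup_t|W(t)|/(1+\|t\|^2)$. Such an element gives positive probability to every ball
around zero. If its norm is at most $\epsilon\leq1$, then both maxima lie in $[0,\epsilon]$. The constant must therefore
be zero. By uniqueness, $T_\cE=T_\cF\in\cF$ almost surely. This contradicts part (ii), applied to the space $\cE$ and a
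vector orthogonal to $\cF$.
\end{proof}

\paragraph{Proof of Theorem~\ref{th:comparison}.}
\begin{proof}
We start with an elementary bound. If $\E Y^2=1$, $\E Y^4\leq15$, and $S\geq0$ has $\E S\leq s$, then
\begin{equation}
\label{eq:elementary}
\E[Y^2S^{H-1}]\geq\tfrac12(60s)^{H-1}.
\end{equation}
Indeed, the inequalities of Cauchy--Schwarz and Markov give $\E[Y^21\{S>60s\}]\leq\sqrt{15/60}=1/2$.

Let $e=(\mathbf{0},\bB)\in\cF$ with $\|e\|=1$. Then $Y_e=\bu^T\bB\bu$ and $\E Y_e^2=1$. For a standard normal vector $\bz$
we have, since $\tr(\bB)=0$,
\[
\E(\bz^T\bB\bz)^4=12(\tr\bB^2)^2+48\tr(\bB^4)\leq15\left(\E(\bz^T\bB\bz)^2\right)^2.
\]
The length of $\bz$ is independent of its direction, and $\E\|\bz\|^8\geq(\E\|\bz\|^4)^2$. Hence $\E Y_e^4\leq15$. With
$H=\alpha+1/2$ we have $\gamma=(1-H)/(2-H)$ and $1-\gamma=1/(2-H)$. By~\eqref{cond:xi},
$\E\ip{\bxi}{\bGamma\bxi}\leq\tr(\bGamma)$. Theorem~\ref{th:field} and~\eqref{eq:elementary} now yield
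\begin{equation}
\label{eq:F bounds}
\var\ip{T_\cF}{e}\geq\kappa'd^{-\gamma},
\qquad
\E\|T_\cF\|^2\leq K_Hd^{1-\gamma},
\end{equation}
where $\kappa'=\kappa_H(60K_H)^{H-1}/2$. The same bounds hold for $\cE$, with $D$ in place of $d$.

The law of $\bA_\cE$ is invariant under orthogonal conjugation, which acts irreducibly on the symmetric matrices of trace
zero. Its covariance operator is therefore a multiple of the identity on that space, whose dimension is $D-k\geq D/2$. It
follows that
\begin{equation}
\label{eq:E bounds}
\kappa'D^{-\gamma}\leq\var\ip{T_\cE}{e}\leq2K_HD^{-\gamma}.
\end{equation}

Identify $\btheta$ with the matrix $\bSigma^{-1/2}\bV(\btheta)\bSigma^{-1/2}\in\R\bI_k\oplus\cA$. By homogeneity, the
derivative of $\psi$ at $\btheta_0$ vanishes on $\bI_k$. It is thus a nonzero linear form on $\cA$. By
Theorem~\ref{th:limit}(ii), there is a nonzero $e=(\mathbf{0},\bB)\in\cF$ such that
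\[
U_\psi=\ip{T_\cF}{e},
\qquad
\widetilde U_\psi=\ip{T_\cE}{e}.
\]
Part (i) now follows from Theorem~\ref{th:field}. Part (ii) follows from~\eqref{eq:F bounds} and~\eqref{eq:E bounds},
because $k^2/2\leq D\leq k^2$.

Up to a scalar, each nonzero $\bB\in\cA$ arises from the mapping
$\psi(\btheta)=\tr(\bB\bSigma^{-1/2}\bV(\btheta)\bSigma^{-1/2})/\tr(\bSigma^{-1}\bV(\btheta))$. The variables
$\widetilde U_{\psi_j}$ are uncorrelated precisely when the corresponding vectors $e_j$ are orthogonal, so mappings as in
part (iii) exist. After normalizing the $e_j$, we obtain
\[
\sum_{j=1}^{\ell-1}R(\psi_j)\leq\frac{\E\|T_\cF\|^2}{\kappa'D^{-\gamma}}
\leq\frac{K_H}{\kappa'}\,d\left(\frac{k^2}d\right)^\gamma,
\]
which proves part (iii).
\end{proof}

\paragraph{Proof of Theorem~\ref{th:anisotropy}.}
\begin{proof}
Here $H=1/2$ and $d=k$. The matrices that belong to the $k$ free covariances are orthogonal and have equal norms. In the
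resulting orthonormal basis of $\cF$, the coordinates of $T_\cF$ are one common multiple of the limits of the $k$
estimated covariances. In this basis $\bGamma$ is a $k\times k$ matrix, and the projection of $\bxi$ on $\cF$ is
\[
\bx=\sqrt{k(k+2)}\,(u_1u_2,\ldots,u_1u_k,u_2u_3)^T.
\]
Put $\epsilon=\Gamma_{kk}/\tr(\bGamma)\in(0,1]$. We have to show that $k\epsilon\geq\kappa\log k$.

Let $\bz$ be standard normal, take $\bu=\bz/\|\bz\|$, and put $\widetilde\bx=(z_1z_2,\ldots,z_1z_k,z_2z_3)^T$. Then
$\widetilde\bx$ equals $\bx$ times the independent factor $\|\bz\|^2/\sqrt{k(k+2)}$, whose mean is less than one.
By~\eqref{eq:matrix inequality},
\[
6\pi\Gamma_{kk}\geq\E\left[\frac{x_k^2}{\sqrt{\bx^T\bGamma\bx}}\right]
\geq\E\left[\frac{(z_2z_3)^2}{\sqrt{\widetilde\bx^T\bGamma\widetilde\bx}}\right].
\]
Given $z_1$, the second moment matrix of $\widetilde\bx$ is $\mathrm{diag}(z_1^2,\ldots,z_1^2,1)$. Hence
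$\E[\widetilde\bx^T\bGamma\widetilde\bx\mid z_1]\leq(z_1^2+\epsilon)\tr(\bGamma)$. The variable $z_2z_3$ is independent of
$z_1$, with second moment $1$ and fourth moment $9$. Applying~\eqref{eq:elementary} conditionally on $z_1$, we obtain
\[
6\pi\,\epsilon\tr(\bGamma)\geq\frac{\E(z_1^2+\epsilon)^{-1/2}}{2\sqrt{60\tr(\bGamma)}}.
\]
With $\phi$ the standard normal density,
\[
\E(z_1^2+\epsilon)^{-1/2}\geq2\phi(1)\int_0^1\frac{\dd y}{y+\sqrt\epsilon}\geq\phi(1)\log(1/\epsilon).
\]
By Theorem~\ref{th:field}(i), $(\tr\bGamma)^{3/2}\leq K_{1/2}^{3/2}k$. Therefore
$k\epsilon\geq\kappa''\log(1/\epsilon)$, for a universal $\kappa''>0$. If $\epsilon\leq k^{-1/2}$, this gives
$k\epsilon\geq(\kappa''/2)\log k$. Otherwise $k\epsilon>\sqrt k>\log k$. The theorem follows with
$\kappa=\min(\kappa''/2,1)$.
\end{proof}

\end{document}
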